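# OPTIMAL PADDING FOR PRIVATE RANKS IN THE TWO-SERVER MODEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Two-server quantile protocols hide the sizes of $k$ buckets by adding dummy records, and then estimate ranks from the padded sizes. Hiding one bucket takes $P_0\approx\frac1\varepsilon\ln\frac\varepsilon\delta$ dummies. We ask how many more are needed to keep the ranks accurate. For $(\varepsilon,\delta)$-privacy under addition or removal of a record, with $\varepsilon\le1$, $\delta\le\varepsilon/k$ and $k$ sufficiently large, we determine the optimal rank error up to constant factors for every budget of $P_0+s/\varepsilon$ dummies per bucket, $s\ge0$. It is $\Theta(\sqrt k/\varepsilon)$ at $s=0$, and $\Theta(\frac1\varepsilon(\log^2k+\frac{\log^3k}{s}))$ for $s\ge1$.

## 1 Introduction

Secure computation becomes cheaper when the servers may learn differentially private (DP) information about the data. The quantile protocol of Imola et al. [1] is an example. To estimate $m$ quantiles, it splits the domain into $k=2m+1$ intervals, pads the corresponding buckets with dummy records, and opens their sizes. The padding noise must be non-negative, because it counts records that are inserted. Its prefix sums must also be predictable, because they shift the ranks. These two demands are met in [1] with $O(\frac1\varepsilon\log^3k\log\frac1\delta)$ dummies per bucket and a rank error bound of the same order. Independent noise needs only $P_0\approx\frac1\varepsilon\ln\frac\varepsilon\delta$ dummies per bucket, but its rank error is of order $\sqrt k/\varepsilon$.

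We ask whether accurate ranks must be paid for in dummies, and at what rate. Under the assumptions in the abstract, we find the rate up to constant factors. With no surplus over $P_0$, no correlation between buckets beats independent noise by more than a constant factor. A surplus of $1/\varepsilon$ dummies per bucket brings the optimal error down to $\Theta(\log^3k/\varepsilon)$. From there,
$$\text{surplus per bucket}\times\text{optimal rank error}=\Theta\!\left(\frac{\log^3k}{\varepsilon^2}\right),$$
until the surplus reaches $\ln k/\varepsilon$ and the error reaches the continual counting limit $\Theta(\log^2k/\varepsilon)$. Neither the surplus nor the error depends on $\delta$.

Each server can sample our scheme locally. The lower bound also covers a trusted party that sees the data, provided its guarantees hold for datasets of every size. Its main step shows that nearly minimal padding forces sums over many buckets to be *more* private than required, and hence less accurate.

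## 2 Background

Let $x\in\mathbb Z_{\ge0}^k$ be the vector of bucket sizes, and let $\mathbf 1_i$ be the $i$th unit vector. As in [1, Theorem B.2], the neighbors of $x$ are $x\pm\mathbf 1_i$. We measure errors in records; dividing by the dataset size gives the scale used in [1].

Throughout, $0<\varepsilon\le1$, $0<\delta\le\varepsilon/k$, and $k$ exceeds an absolute constant. All hidden constants are absolute, and we have not optimized them.

### 2.1 Padding Schemes

A *padding scheme* is an $(\varepsilon,\delta)$-DP mechanism that maps $x$ to integer padded sizes $\hat x\ge x$ and rank estimates $\hat r\in\mathbb R^k$. Its costs are
$$\mathsf{pad}=\sup_x\frac1k\,\mathbb E\|\hat x-x\|_1,\qquad \mathsf{err}=\sup_x\mathbb E\max_{j\le k}\Big|\hat r_j-\sum_{i\le j}x_i\Big|.$$

An *additive* scheme draws dummy counts $N\in\mathbb Z^k_{\ge0}$ and an *announcement* $Y\in\mathbb R^k$, jointly independent of $x$. It outputs $\hat x=x+N$ and $\hat r_j=\sum_{i\le j}\hat x_i-Y_j$. Its error is the expectation of
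$$\mathcal E=\max_j|S_j-Y_j|,\qquad\text{where } S_j=N_1+\dots+N_j.$$
It is private exactly when, for all $i$ and all measurable $\Phi:\mathbb Z^k\times\mathbb R^k\to[0,1]$,
$$\mathbb E\,\Phi(N\pm\mathbf 1_i,Y)\le e^\varepsilon\,\mathbb E\,\Phi(N,Y)+\delta.\tag{1}$$
We call it *silent* if $Y$ is a fixed public vector, as in [1].

### 2.2 The One-Bucket Baseline

Let $\pi_0(a)\propto e^{-\varepsilon|a-\mu|}$ on $\mathbb Z_{\ge0}$, where the real number $\mu\ge0$ is chosen so that $\pi_0(0)=\delta$. This is truncated discrete Laplace padding. Its mean is
$$P_0=\tfrac1\varepsilon\big(\ln\tfrac\varepsilon\delta+O(1)\big).$$
Appendix A shows that every scheme has $\mathsf{pad}\ge P_0-\zeta/\varepsilon$, where $\zeta=(1+\ln k)/k$. We therefore write the padding budget as $P_0+s/\varepsilon$, and set
$$\kappa=k\min\{1,s\}^2,\qquad \ell=\ln(e+\kappa).$$
For $s\ge1$ we have $\ell=\Theta(\log k)$.

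## 3 Proposed Scheme

**Setting.** Two semi-honest, non-colluding servers hold secret-shared records with bucket labels. Each server runs Alg. 1 independently, inserts $N_i$ dummies into bucket $i$, and publishes $Y$. The records are then securely shuffled and the labels opened.

---

**Algorithm 1** PadAndAnnounce

**Input.** $k,\varepsilon,\delta$ and $s\ge1/\sqrt k$. The constant $c_0\le1/2$ is fixed in Appendix B.

1. Set $\alpha=c_0\varepsilon\min\{1,s/\ell\}$, $h=2\ell/\varepsilon$ and $\nu=\mu+12\alpha h/\varepsilon$.
2. Draw $N_1,\dots,N_k$ independently from
$$\pi_{\nu,\alpha}(a)\propto\exp\big(-\varepsilon|a-\nu|+\alpha\min\{|a-\nu|,h\}\big),\qquad a\in\mathbb Z_{\ge0}.$$
3. Let $c_i$ be $N_i-\nu$ clipped to $[-h,h]$, and let $\bar c_i=c_i-\mathbb Ec_i$.
4. Set $b=\lceil\min\{1,s\}^{-2}\rceil$, $K=\lfloor k/b\rfloor$ and $H=\lfloor\log_2K\rfloor+1$. Divide the first $Kb$ buckets into $K$ consecutive blocks of size $b$.
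5. For each dyadic interval $I\subseteq[K]$, let $V_I$ be the sum of the $\bar c_i$ in the blocks of $I$, plus independent $\mathrm{Lap}(H/\alpha)$ noise.
6. Let $Y_j=j\,\mathbb EN_1+\sum_IV_I$, summing over the dyadic decomposition of the first $\lfloor j/b\rfloor$ blocks.

**Output.** $(N,Y)$

---

### 3.1 Naive Approaches

There are two obvious ways to combine padding with continual counting.

1. One can shift continual counting noise until all its increments are non-negative, as in [1]. The shift used there multiplies $\log(1/\delta)$ by a power of $\log k$.
2. One can pad independently with budget $\varepsilon-\alpha$ and release ranks separately with budget $\alpha$. Taking $\alpha=\varepsilon/2$ gives the right order for both costs, but roughly doubles the padding. In general the surplus is about $\alpha\ln(\varepsilon/\delta)/\varepsilon^2$, which is unbounded as $\delta\to0$.

### 3.2 Our Approach

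We refine the second approach using two observations.

- A server can publish a private estimate of the prefix sums of its own noise. This requires no access to the data.
- The distance from $0$ to the center of the noise distribution determines the padding. When $\delta$ is small, most of this distance consists of values too rare to affect the ranks. The published estimate can ignore them.

**Announce - Report Only the Center.** The announcement uses the binary mechanism [3, 4] on the clipped noise. It consumes privacy budget only when $N_i$ lies within $h$ of the center.

**Pad - Flatten Only the Center.** Inside this window, the logarithm of the noise distribution has slope $\varepsilon-\alpha$ in absolute value, leaving $\alpha$ for the announcement. Outside, it keeps the full slope $\varepsilon$. The surplus falls to $O(\alpha\ell/\varepsilon^2)$.

## 4 Formal Analysis

Our main result determines the whole trade-off. We read $\ell^3/s$ as $\infty$ when $s=0$.

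**Theorem 4.1.** *Let $0<\varepsilon\le1$, $0<\delta\le\varepsilon/k$, and let $k$ be sufficiently large. For every $s\ge0$, the optimal value of $\mathsf{err}$ among padding schemes with $\mathsf{pad}\le P_0+s/\varepsilon$ is*
$$\Theta\left(\frac1\varepsilon\min\Big\{\sqrt k,\ \ell^2+\frac{\ell^3}{s}\Big\}\right),\qquad \ell=\ln\big(e+k\min\{1,s\}^2\big).$$
*The same holds among additive schemes, and among silent schemes.*

The upper bounds are proven in Appendix B, and the lower bound in Appendices C and D.

**Privacy, Utility and Cost.** Alg. 1 takes $O(k)$ samples and arithmetic operations once its parameters and the two means are computed. It uses no secure computation.

**Theorem 4.2.** *Alg. 1 is $(\varepsilon,\delta)$-DP, with $\mathsf{pad}\le P_0+\frac s{6\varepsilon}$ and $\mathsf{err}=O(\frac1\varepsilon(\ell^2+\ell^3/s))$.*

To use it in [1], give each dummy the smallest value of its interval. For a point in the $j$th interval, the padded rank then exceeds the true rank by exactly $S^0_j+S^1_j$, where superscripts denote servers. Subtracting $Y_j^0+Y_j^1$ leaves an error of at most $\mathcal E^0+\mathcal E^1$. With $s=\ln k$, each server adds $\frac1\varepsilon(\ln\frac\varepsilon\delta+O(\log m))$ dummies per bucket in expectation, and the expected maximum rank error due to padding is $O(\log^2m/\varepsilon)$.

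The protocol in [1] also discloses each server's total number of dummies, and hence the dataset size. When that size is public, group privacy gives $(2\varepsilon,(1+e^\varepsilon)\delta)$-DP under substitution, with these totals included. Our optimality claims concern addition and removal only.

**Optimality.** The lower bound has two steps. The first considers the fraction of buckets whose noise is at most $a$. If the surplus is small, this fraction must grow with $a$ at nearly the fastest rate that privacy permits. In a long block, it is observable over $\Theta(\ell)$ successive ranges of width about $1/\varepsilon$. In one of them, its logarithmic growth falls short of the maximum by only $O(s/\ell)$. We deduce that the block's total obeys a one-sided privacy inequality with effective budget $O(\varepsilon s/\ell)$. The second step shows that such an inequality forces error of order $\ell^2$ divided by this budget.

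**Corollary 4.3.** *Fix $\varepsilon\le1$, and let $k\to\infty$ with $\delta=\delta(k)\le\varepsilon/k$. Padding $(1+o(1))P_0$ and error $O(\log^2k/\varepsilon)$ can be achieved together if and only if $\log k=o(\log(1/\delta))$.*

*Proof.* By Theorem 4.1 and monotonicity in $s$, this error is achievable exactly when $s=\Omega(\log k)$. The padding condition is $s=o(\log(1/\delta))$. □

## 5 Related Work

The nearest work is [1] and its successor Piquantε [2], which also derives its padding from continual counting noise. The latter uses the sharper tail bound $O(\frac1\varepsilon\log k\log\frac k\delta)$ for that noise. Our results differ in two ways. First, the dependence of our padding on $k$ is additive, and the coefficient of $\ln(1/\delta)$ is optimal. Second, we prove a matching lower bound at every surplus.

Non-negative noise for counts is studied in [5, 6, 7]. The recursion in Lemma A.2 is the one behind optimal partition selection [8]. Publishing private prefix sums of random bin loads appears in the merging algorithm of Chan et al. [9]; the ingredient we add is the clipping and the matching noise distribution. Abowd et al. [10] prove a trade-off between individual counts and their sum under a different constraint, namely that the *output* be non-negative.

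The tight $\Omega(\log^2k)$ lower bound for pure-DP continual counting is due to Bairaktari, Dahl and Larsen [11] and to Harrison and Leeman [12]. Lemma D.1 is a tree-score argument in the spirit of those works, and we claim no novelty for it. We include it because we need a pointwise, one-sided form. Bounds for unconstrained counting cannot give the term $\ell^3/s$, which comes from Lemma C.2.

## A Additive Schemes and the Baseline

**Lemma A.1.** *For every padding scheme with finite costs, there is an additive scheme with no larger padding and at most twice the error.*

*Proof.* Round $\hat r$ to the nearest integers, which at most doubles the error. Draw $x$ uniformly from $\{1,\dots,n\}^k$, and put $N=\hat x-x$ and $Y_j=\sum_{i\le j}\hat x_i-\hat r_j$. This pair has the required costs.

For $x'=x\mp\mathbf 1_i$ we have $N\pm\mathbf 1_i=\hat x-x'$. Apply privacy to $x$ and $x'$, and average over $x$. The laws of $x$ and $x'$ are at total variation distance $1/n$, so (1) holds with $\delta+e^\varepsilon/n$ in place of $\delta$.

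These laws of $(N,Y)$ live on $\mathbb Z^{2k}$ and have uniformly bounded first moments. A subsequence therefore converges in total variation as $n\to\infty$. The limit satisfies (1), and Fatou's lemma preserves both cost bounds. □

For every $\nu\ge0$, summing geometric series gives
$$\frac1{2\varepsilon}\le\sum_{a>\nu}e^{-\varepsilon|a-\nu|}\le\sum_{a\ge0}e^{-\varepsilon|a-\nu|}\le\frac4\varepsilon.\tag{2}$$
The function $1/\pi_{\nu,0}(0)=\sum_ae^{\varepsilon\min\{a,2\nu-a\}}$ is continuous, strictly increasing and unbounded in $\nu$. It is at most $2/\varepsilon$ at $\nu=0$, so $\mu$ exists and is unique. By (2), $\varepsilon/4\le\delta e^{\varepsilon\mu}\le2\varepsilon$ and $|P_0-\mu|=O(1/\varepsilon)$. This gives the estimate of $P_0$ in Section 2.2.

Let $F_0$ be the CDF of $\pi_0$, let $M=\lfloor\mu\rfloor$, and define
$$\Gamma(a)=\frac{\delta e^{\varepsilon(a+1)}}{e^\varepsilon-1}.$$
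Since $\pi_0(a)=\delta e^{\varepsilon a}$ for $0\le a\le M$, and $\delta/(e^\varepsilon-1)\le1/k$, we have
$$F_0(a)\ge\Gamma(a)-\tfrac1k\quad(a\le M),\qquad \tfrac18\le\Gamma(M)\le2.\tag{3}$$

**Lemma A.2.** *In an additive scheme, the CDF $F_i$ of $N_i$ satisfies $F_i\le\Gamma$ and $\sum_a(F_i(a)-F_0(a))_+\le\zeta/\varepsilon$. In particular, $\mathbb EN_i\ge P_0-\zeta/\varepsilon$.*

*Proof.* By (1), $F_i(a)\le e^\varepsilon F_i(a-1)+\delta$. Starting from $F_i(-1)=0$, this gives $F_i(a)\le\delta\sum_{t=0}^ae^{\varepsilon t}$. Hence $F_i\le\Gamma$ everywhere, and $F_i(a)\le F_0(a)$ for $a\le M$.

Inequality (1) also gives $1-F_i(a)\le e^\varepsilon(1-F_i(a+1))+\delta$. For $a\ge M$ we have $1-F_0(a)=e^\varepsilon(1-F_0(a+1))$. Thus $\Delta=F_i-F_0$ satisfies $\Delta(a+1)\le e^{-\varepsilon}(\Delta(a)+\delta)$ for $a\ge M$, and by induction $\Delta(a)\le\delta/(e^\varepsilon-1)\le1/k$.

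Moreover, $\Delta(a)\le1-F_0(a)\le e^{-\varepsilon(a-M)}$. Therefore
$$\sum_a\Delta(a)_+\le\int_0^\infty\min\{1/k,e^{-\varepsilon t}\}\,dt=\zeta/\varepsilon.$$
The last claim follows from $\mathbb EN_i-P_0=-\sum_a\Delta(a)$. □

## B Privacy and Utility Analysis for PadAndAnnounce

*Proof of Theorem 4.2.* By (2), for all $\nu\ge0$ and $0\le\alpha\le\varepsilon/2$,
$$\pi_{\nu,\alpha}(a)\le2\varepsilon e^{-\varepsilon|a-\nu|/2}.\tag{4}$$
Hence $\mathbb E(N_1-\nu)^2=O(1/\varepsilon^2)$ throughout this family.

**Padding.** First take $\alpha=0$ and vary $\nu$. The weight of $a$ is proportional to $e^{\varepsilon\min\{a,2\nu-a\}}$. At non-integer $\nu$, (2) and (4) give
$$-\frac{d}{d\nu}\ln\pi_{\nu,0}(0)=2\varepsilon\Pr[N_1>\nu]\ge\frac\varepsilon4,\qquad \frac d{d\nu}\mathbb EN_1=2\varepsilon\,\mathrm{Cov}(N_1,\mathbf 1[N_1>\nu])=O(1).$$
Moving the center from $\mu$ to $\mu+12\alpha h/\varepsilon$ thus lowers the mass at $0$ to at most $\delta e^{-3\alpha h}$. It raises the mean by $O(\alpha h/\varepsilon)$.

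Now increase the second parameter from $0$ to $\alpha$. The mass at $0$ grows by a factor of at most $e^{\alpha h}$, so
$$\pi_{\nu,\alpha}(0)\le\delta e^{-2\alpha h}.\tag{5}$$
The derivative of the mean in this parameter is $\mathrm{Cov}(N_1,|c_1|)=O(1/\varepsilon^2)$. In total,
$$\mathsf{pad}\le P_0+O(\alpha\ell/\varepsilon^2)\le P_0+O(c_0s/\varepsilon).$$
Choose $c_0$ so that the last term is at most $s/(6\varepsilon)$.

**Privacy.** We prove (1) conditionally on each value $v$ of $V=(V_I)$. The conditional law of $N$ is proportional to $Q(v\mid N)\prod_i\pi_{\nu,\alpha}(N_i)$, where $Q$ is the density of $V$. Each bucket contributes to at most $H$ entries of $V$. Changing $c_i$ by $w$ therefore changes $\ln Q$ by at most $\alpha|w|$.

Suppose $N_i$ increases from $a\ge0$ to $a+1$, and let $w$ be the length of $[a,a+1]\cap[\nu-h,\nu+h]$. Then $c_i$ changes by $w$, and $\ln\pi_{\nu,\alpha}$ changes by at most $\varepsilon-\alpha w$. So the conditional probability changes by a factor in $[e^{-\varepsilon},e^\varepsilon]$.

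This proves (1) with additive term $\Pr[N_i=0\mid V=v]$. Since $c_i$ ranges over an interval of length $2h$, that probability is at most $e^{2\alpha h}\pi_{\nu,\alpha}(0)$, which is at most $\delta$ by (5).

**Utility.** Let $r_i=N_i-\nu-c_i$. Then
$$S_j-Y_j=\sum_{i\le j}(r_i-\mathbb Er_i)+\sum_{b\lfloor j/b\rfloor<i\le j}\bar c_i-Z_{\lfloor j/b\rfloor},$$
where each $Z_t$ is a sum of at most $H$ independent $\mathrm{Lap}(H/\alpha)$ variables. We bound the expected maximum absolute value of each term. Note that $K\le\kappa$, so $H=O(\ell)$.

- By (4), $\mathbb Er_i^2=O(e^{-\varepsilon h/2}/\varepsilon^2)=O(1/(\kappa\varepsilon^2))$. Doob's inequality bounds the first term by $O(\sqrt{k/\kappa}/\varepsilon)=O(\sqrt b/\varepsilon)$.
- By (4), $\mathbb Ee^{\theta\bar c_i}\le e^{O(\theta^2/\varepsilon^2)}$ for $|\theta|\le\varepsilon/8$. Take $\theta=\varepsilon/(8\sqrt b)$, and let $U_t$ be the partial sums within a block. Doob's $L^2$ inequality for $e^{\theta|U_t|/2}$ gives $\mathbb E\max_te^{\theta|U_t|}=O(1)$. Summing over the at most $K+1$ blocks, including an incomplete one, and applying Jensen's inequality bounds the second term by $O(\ell\sqrt b/\varepsilon)$.
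- For $\theta=\alpha/(2H)$ we have $\mathbb Ee^{\pm\theta Z_t}\le(4/3)^H$. The same use of Jensen's inequality bounds the third term by $O(H^2/\alpha)$.

The total is $O(\ell\sqrt b/\varepsilon+\ell^2/\alpha)=O(\frac1\varepsilon(\ell^2+\ell^3/s))$. □

*Proof of the upper bounds in Theorem 4.1.* Independent draws from $\pi_0$, with $Y_j=jP_0$, form a silent scheme with padding $P_0$. Its error is $O(\sqrt k/\varepsilon)$ by Doob's inequality. This suffices when $s<1/\sqrt k$.

For $s\ge1/\sqrt k$, it remains to make Alg. 1 silent. We showed that conditioning on any $V=v$ gives a private silent scheme. By Lemma A.2, the quantity $\mathsf{pad}-P_0+\zeta/\varepsilon$ is non-negative for each such scheme. Its average over $v$ is at most $(s/6+\zeta)/\varepsilon$.

By Markov's inequality, some $v$ makes both this quantity and the error at most three times their averages. The resulting padding is at most $P_0+(s/2+2\zeta)/\varepsilon$. This is within the budget, since $\zeta\le s/4$ for large $k$. This last step proves existence only; Alg. 1 is the version to sample. □

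## C Short Padding Amplifies Privacy

Fix an additive scheme with $\mathsf{pad}\le P_0+s/\varepsilon$. In this appendix, $\kappa\ge\kappa_0$ for a sufficiently large absolute constant $\kappa_0$. In particular, $1/k\le\zeta\le s$. We choose new block parameters:
$$L=\lfloor\tfrac1{10}\ln\kappa\rfloor,\quad K=3^L,\quad b=\lfloor k/K\rfloor,\quad d=\lceil1/\varepsilon\rceil,\quad \eta=\min\{1,s/L\}.$$
Divide the first $Kb\ge k/2$ buckets into $K$ consecutive blocks of size $b$. Let $F$ be the average of $F_i$ over these buckets.

**Lemma C.1.** *There is an integer $a^*$ with $F(a^*)\ge1/44$ and $\Gamma(a^*)\le e^{900s}F(a^*)$.*

*Proof.* By Lemma A.2, $\sum_a(F_0(a)-F_i(a))_+\le\mathbb EN_i-P_0+\zeta/\varepsilon$ for every $i$. Summing over all $i$ and using convexity,
$$\sum_a(F_0(a)-F(a))_+\le\frac k{Kb}\cdot\frac{s+\zeta}\varepsilon\le\frac{4s}\varepsilon.\tag{6}$$

Suppose $s\le1/220$. By (6), one of the $d$ integers $a^*\in(M-d,M]$ has $F_0(a^*)-F(a^*)\le4s$. By (3), $\Gamma(a^*)\ge1/(8e)\ge1/22$, and
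$$F(a^*)\ge\Gamma(a^*)-5s\ge(1-110s)\Gamma(a^*).$$
Both claims follow, since $1-110s\ge\max\{1/2,e^{-220s}\}$.

Suppose $s>1/220$. Let $a^*$ be the first integer $a\ge M$ with $F(a)\ge1/20$. By (3), $F_0(a)\ge1/10$ for $a\ge M$, so (6) gives $a^*-M\le80s/\varepsilon$. Hence $\Gamma(a^*)/F(a^*)\le40e^{80s}\le e^{900s}$. □

Let $u\in\mathbb R^K$ record the errors at the block ends, $u_j=S_{jb}-Y_{jb}$. Write $u^{(j)}$ for $u$ with $d$ subtracted from coordinates $j,\dots,K$. Subtracting $d$ from *any* $N_i$ in block $j$ changes $u$ into $u^{(j)}$.

For the analysis, we introduce auxiliary noisy observations. For $0\le t\le L$, let $a_t=a^*-(L-t)d$. Let $f_{j,t}$ be the fraction of buckets $i$ in block $j$ with $N_i\le a_t$. Using independent noise, define
$$g_{j,t}=f_{j,t}+\mathrm{Lap}\big(\tfrac1{\eta b}\big)\ \text{ clipped to }[0,1],\qquad \tilde{\mathcal E}=\mathcal E+\mathrm{Lap}\big(\tfrac d\eta\big).$$
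Put $W=(g,\tilde{\mathcal E})$, and let $J$ be uniform on $[K]$ and independent of everything else.

**Lemma C.2.** *There are an absolute constant $C$ and an indicator $\chi=\chi(J,W)$, with $\Pr[\chi=1]\ge1/200$, such that all measurable $\Phi_1,\dots,\Phi_K$ with values in $[0,1]$ satisfy*
$$\mathbb E\big[\chi\,\Phi_J(u^{(J)},W)\big]\le(1+C\eta)\,\mathbb E\big[\chi\,\Phi_J(u,W)\big]+\eta e^{-3L}.$$

Group privacy alone would give a factor of at least $e^{d\varepsilon}\ge e$ in place of $1+C\eta$.

*Proof.* Put $\lambda=e^{d\varepsilon+2\eta}\le e^4$ and $\xi=108/(\eta b)$. Since $\eta\ge\min\{1,s\}/L$, $b\ge k/(2\cdot3^L)$ and $\kappa\ge e^{10L}$, for large $L$ we have
$$\xi/\eta\le216L^23^L/\kappa\le e^{-8L}.\tag{7}$$

**Step 1: a weighted privacy inequality.** Subtracting $d$ from one $N_i$ changes at most one $f_{j,t}$, by $1/b$, because the levels $a_t$ are $d$ apart. It changes $\mathcal E$ by at most $d$. Thus it changes the law of $W$ given $(N,Y)$ by a factor of at most $e^{2\eta}$. Here we define this law by the same formulas for all $N\in\mathbb Z^k$.

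Iterating (1) gives privacy for the shift $-d\,\mathbf 1_i$, with factor $e^{d\varepsilon}$ and additive term $\delta\frac{e^{d\varepsilon}-1}{e^\varepsilon-1}\le7/k$. For $i$ in block $j$, $t<L$, and $\Phi$ with values in $[0,1]$, apply this to the function
$$(N,Y)\mapsto\mathbf 1[N_i\le a_t]\;\mathbb E[\Phi(u,W)\mid N,Y].$$
We obtain
$$\mathbb E\big[\mathbf 1[N_i\le a_{t+1}]\,\Phi(u^{(j)},W)\big]\le\lambda\,\mathbb E\big[\mathbf 1[N_i\le a_t]\,\Phi(u,W)\big]+7e^2/k.\tag{8}$$
Average over the block, and use $\mathbb E|g_{j,t}-f_{j,t}|\le1/(\eta b)$. As $7e^2+1+e^4\le108$,
$$\mathbb E\big[g_{j,t+1}\,\Phi(u^{(j)},W)\big]\le\lambda\,\mathbb E\big[g_{j,t}\,\Phi(u,W)\big]+\xi.\tag{9}$$

Let $C_1=20000\cdot903$. Inequality (8) also holds without its two indicators, by the same proof. If $C_1\eta\ge1$, this proves the lemma with $\chi\equiv1$ and $C=e^4C_1$. From now on assume $C_1\eta<1$, so that $\eta L=s$.

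**Step 2: some level has nearly maximal growth.** Abbreviate $g_t=g_{J,t}$. Taking $\Phi=\mathbf 1[g_{j,t+1}>\lambda g_{j,t}]$ in (9) gives $\mathbb E(g_{t+1}-\lambda g_t)_+\le\xi$. Let $G=\lambda^Lg_0-g_L$. Telescoping gives $\mathbb E(-G)_+\le Le^{4L}\xi$.

By Lemmas A.2 and C.1,
$$\lambda^LF(a_0)\le\lambda^L\Gamma(a_0)=e^{2s}\Gamma(a^*)\le e^{902s}F(a^*).$$
Since $|\mathbb Eg_t-F(a_t)|\le\xi$, (7) now gives
$$\mathbb EG_+=\mathbb EG+\mathbb E(-G)_+\le e^{902s}-1+(L+2)e^{4L}\xi\le e^{903s}-1.$$

Also $\mathbb Eg_L\ge1/50$ and $g_L\le1$, so $\Pr[g_L\ge1/100]\ge1/100$. By Markov's inequality, $G\le200(e^{903s}-1)$ except with probability $1/200$. With probability at least $1/200$, therefore,
$$g_L\ge\tfrac1{100}\quad\text{and}\quad\lambda^Lg_0\le\big(1+20000(e^{903s}-1)\big)g_L\le e^{C_1\eta L}g_L,\tag{10}$$
where the last step is Bernoulli's inequality.

Let $\tau=e^{-4L}/100$. Call a level $t<L$ *good* for block $j$ if
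$$\lambda g_{j,t}\le e^{C_1\eta}g_{j,t+1}\quad\text{and}\quad g_{j,t+1}\ge\tau.$$
On the event (10), some $t$ satisfies the first condition for block $J$. Take the largest such $t$. Every $t'$ with $t<t'<L$ has $g_{t'}\ge g_{t'+1}/\lambda$, so $g_{t+1}\ge\lambda^{-L}g_L\ge\tau$. This level is good.

Let $\chi(j,W)$ indicate that block $j$ has a good level, and let $t(j,W)$ be the largest one. We have shown that $\Pr[\chi=1]\ge1/200$.

**Step 3: cancel the weights.** Apply (9) to
$$\Phi_j(u,W)\cdot\mathbf 1[\chi(j,W)=1,\ t(j,W)=t]\cdot\frac\tau{g_{j,t+1}},$$
read as $0$ when the indicator vanishes. This function takes values in $[0,1]$. Divide by $\tau$, sum over $t$, and average over $j$ to get
$$\mathbb E\big[\chi\,\Phi_J(u^{(J)},W)\big]\le e^{C_1\eta}\,\mathbb E\big[\chi\,\Phi_J(u,W)\big]+L\xi/\tau.$$
Finally, $e^{C_1\eta}\le1+2C_1\eta$, and $L\xi/\tau\le\eta e^{-3L}$ by (7). □

## D Proof of the Lower Bound

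The next lemma is deterministic. It gives tests that detect the change from $u$ to $u^{(j)}$ whenever $u$ is small.

**Lemma D.1.** *Let $K=3^L$, $R\ge dL/24$ and $\gamma=dL^2/(41472R)$. There are functions $\Psi_j:\mathbb R^K\to[e^{-L/36},1]$, $j\in[K]$, such that:*

1. *$\Psi_j(u^{(j)})\ge\Psi_j(u)$ for all $u$ and $j$.*
2. *If $\|u\|_\infty\le R$, then $\Psi_j(u^{(j)})\ge(1+\gamma)\Psi_j(u)$ for all but an $e^{-L/18}$ fraction of the indices $j$.*

*Proof.* Place $1,\dots,K$ in order at the leaves of a complete ternary tree. Let $\mathrm{hi}(v)$ be the maximum of $u$ below node $v$. For an internal node with children $v_1,v_2,v_3$, put $D_v=\mathrm{hi}(v_1)-\mathrm{hi}(v_3)$.

Let $\sigma=24R/L\ge d$, and let $\phi(z)$ be $(z+2\sigma)/(4\sigma)$ clipped to $[0,1]$. Define
$$T_j(u)=\sum_{v:\ j\text{ lies below }v_2}\phi(D_v),\qquad\Psi_j(u)=e^{(T_j(u)-L)/36}.$$
If $j$ lies below $v_2$, passing to $u^{(j)}$ fixes all entries below $v_1$ and lowers all entries below $v_3$ by $d$. So $D_v$ increases by exactly $d$, which proves the first claim. If also $|D_v|\le\sigma$, then $\phi(D_v)$ increases by $d/(4\sigma)$.

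Mark one child of each internal node. If $|D_v|\le\sigma$, mark the middle child. Otherwise mark the outer child with the smaller value of $\mathrm{hi}$.

The number of marked nodes on a uniformly random root-to-leaf path is $\mathrm{Bin}(L,1/3)$. By Hoeffding's inequality, it is at least $L/6$ except with probability $e^{-L/18}$.

Along any path, $\mathrm{hi}$ is non-increasing and stays in $[-R,R]$. It drops by more than $\sigma$ at each marked outer child, so the path contains at most $2R/\sigma=L/12$ of these. Outside the exceptional fraction, it therefore contains at least $L/12$ marked middle children. Then $T_j$ increases by at least $\frac L{12}\cdot\frac d{4\sigma}=36\gamma$. □

*Proof of the lower bound in Theorem 4.1.* By Lemma A.1, we may assume that the scheme is additive. Write $E=\mathbb E\mathcal E$, and first suppose $\kappa\ge\kappa_0$. Use Lemma D.1 with
$$R=400E+2dL/\eta.$$

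Let $\mathcal A$ be the event $\tilde{\mathcal E}\le400E+dL/\eta$, which is determined by $W$. Markov's inequality and the Laplace tail give
$$\Pr[\chi=1,\ \mathcal A]\ge\tfrac1{200}-\tfrac1{400}-e^{-L}\ge\tfrac1{500},\qquad\Pr[\mathcal A,\ \mathcal E>R]\le e^{-L}.$$
Hence $A:=\mathbb E[\chi\mathbf 1_{\mathcal A}\Psi_J(u)]\ge e^{-L/36}/500$.

We have $\|u\|_\infty\le\mathcal E$, and $J$ is independent of $u$. For large $L$, Lemma D.1 thus gives
$$\mathbb E[\chi\mathbf 1_{\mathcal A}\Psi_J(u^{(J)})]\ge(1+\gamma)A-\gamma\,(e^{-L}+e^{-L/18})\ge(1+\gamma/2)A.$$
Lemma C.2, with $\Phi_j=\mathbf 1_{\mathcal A}\Psi_j$, bounds the same expectation by
$$(1+C\eta)A+\eta e^{-3L}\le(1+(C+1)\eta)A.$$
So $\gamma\le2(C+1)\eta$, that is, $R=\Omega(dL^2/\eta)$. For sufficiently large $\kappa_0$, the term $2dL/\eta$ is at most half of this lower bound. Since $L=\Theta(\ell)$,
$$E=\Omega\Big(\frac{dL^2}\eta\Big)=\Omega\Big(\frac1\varepsilon\Big(\ell^2+\frac{\ell^3}s\Big)\Big).$$

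Finally, suppose $\kappa<\kappa_0\le k$. Then $s<s_1:=\sqrt{\kappa_0/k}$, so the scheme also meets the budget $P_0+s_1/\varepsilon$. The bound just proved applies at $s_1$ and gives $E=\Omega(1/(\varepsilon s_1))=\Omega(\sqrt k/\varepsilon)$. □
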